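# Optimal Sample Complexity of Persistent-Transient Policy Evaluation via Empirical Peripheral Quotients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many generative-model queries are needed to split the reward of a reducible, periodic Markov chain into a persistent profile and a transient component. Xu and Aggarwal introduced this decomposition. Their guarantee requires recovering every edge of the chain, so it deteriorates with the smallest transition probability, and its constants depend on an auxiliary norm. We remove both dependencies and determine the minimax complexity up to universal constants. Let $n$ be the number of states, $\tau$ the mixing time modulo the peripheral subspace, and $H\le3\tau$ the largest transient component of a unit reward. With $O(\tau\log(n/\delta))$ samples per state, the empirical chain has exactly the true peripheral spectrum, and its other eigenvalues have modulus at most $2^{-1/\tau}$. The plug-in estimator attains sup-norm error $\varepsilon$ with probability $1-\delta$ from
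$$\Theta\big(n(\tau+H^3\varepsilon^{-2})\log(n/\delta)\big)$$
queries, and no adaptive method does better. The gauge also matters statistically: with prescribed anchors, the persistent profile can require $H^2$ times as many samples as in the spectral gauge.

## 1 Introduction

A fixed policy induces a Markov chain that may have several recurrent classes, each with its own period. The classical gain averages out the cyclic phases, which leaves the bias to carry both lasting oscillations and start-up effects. Xu and Aggarwal [1] separate the two. They show that the peripheral subspace $\mathcal K(P)$ is the smallest invariant subspace with a strictly stable quotient, and they write the reward as $r=g+(I-P)v$ with $g\in\mathcal K(P)$. We ask how many samples it takes to learn the pair $(g,v)$.

The difficulty is that the target is discontinuous in $P$. One unobserved transition can split a recurrent class or change a period. The main statistical theorem of [1] (Theorem 5 there) therefore starts by recovering the whole support graph. Its query bound has the form
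$$\widetilde O\big(n/p_{\min}+|\mathsf T|\,N H_{\rm abs}\,\varepsilon^{-2}+n\varepsilon^{-2}\big).\tag{1}$$
Here $p_{\min}$ is the smallest positive transition probability, $\mathsf T$ the transient set, $N$ the number of cyclic classes, and $H_{\rm abs}$ the largest mean absorption time. The hidden constants depend on a contraction factor and on the conditioning of a quotient norm. The first term is unbounded even among chains that mix in one step.

We show that support recovery is unnecessary. The empirical chain may miss most edges and may turn recurrent states into transient ones. Even so, it has the right number of classes, the right periods and a comparably stable quotient once the number of samples per state exceeds the quotient mixing time by a logarithmic factor. The proof controls the empirical resolvent on the quotient, simultaneously at all complex points outside a disk of radius less than one. The same estimate at the point $1$ gives the optimal rate for the transient component. Appendix A compares these results with earlier work and credits the techniques we use.

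**Contributions.**

- We prove that the empirical chain inherits the peripheral structure and, up to a factor $\log n$, the quotient mixing time of an arbitrary finite chain (Theorem 1).
- We give sup-norm error bounds for the plug-in decomposition that involve neither $p_{\min}$, nor $N$, nor norm-equivalence constants (Theorem 2).
- We prove matching lower bounds for adaptive learners, including the logarithmic factor, and exhibit an $H^2$ gap between two gauges (Theorem 3).

## 2 Formulation

Let $P$ be a stochastic matrix on $n\ge2$ states and let $r$ be a known reward with $\|r\|\le1$. Throughout, $\|\cdot\|$ is the sup norm or its operator norm. Put $S_t=\sum_{j<t}P^j$, so that $J_T=S_Tr$ is the return at horizon $T$. A query at state $s$ returns an independent draw from $P(s,\cdot)$.

Let $\widehat P$ be the empirical matrix formed from $m$ queries per state. Hats denote objects computed from $\widehat P$. We fix $\delta\in(0,1/4]$ and write $L=\log(n/\delta)$. The letter $C$ denotes universal constants whose value may change between occurrences.

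### 2.1 The decomposition and its gauges

We use the notation of [1]. The closed irreducible classes are $F_i$, with periods $d_i$ and cyclic classes $C_{i,k}$. Their union is $\mathsf F$, and its complement is $\mathsf T$. The space $\mathcal K(P)$ is the real invariant subspace belonging to the eigenvalues of modulus one. The following facts are standard [1, 2].

**(F1)** The limit $E=\lim_jP^{j\,n!}$ is a stochastic projection onto $\mathcal K(P)$ that commutes with $P$, and $P^t(I-E)\to0$ geometrically. Every row of $E$ is supported on $\mathsf F$. The row of a state in $C_{i,k}$ is supported on $C_{i,k}$.

**(F2)** The space $\mathcal K(P)$ has a basis of nonnegative functions $b_{i,k}$ that sum to one, with $b_{i,k}=\mathbf 1_{C_{i,k}}$ on $\mathsf F$. On $\mathcal K(P)$ we have $P^{n!}=I$, so $P$ acts there as an invertible isometry.

Let $Z=\sum_{t\ge0}P^t(I-E)$. The decomposition in the *spectral gauge* is
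$$g_{\rm c}=Er,\qquad v_{\rm c}=Zr.$$
An *anchor set* $A$ consists of one state $a_{i,k}$ from each cyclic class. The unique element of $\mathcal K(P)$ that agrees with $f$ on $A$ is $B_Af=\sum_{i,k}f(a_{i,k})b_{i,k}$. The decomposition in the *anchor gauge*, which is the target of the estimator in [1], is
$$g_A=g_{\rm c}+(I-P)B_Av_{\rm c},\qquad v_A=v_{\rm c}-B_Av_{\rm c}.\tag{2}$$
Both pairs satisfy $r=g+(I-P)v$ with $g\in\mathcal K(P)$.

### 2.2 Two time scales

Define the *quotient mixing time* and the *transient scale* by
$$\tau(P)=\min\{t\ge1:\|P^t(I-E)\|\le1/4\},\qquad H(P)=\max\{1,\|Z\|\}.$$
Both are finite for every chain. From now on, $\tau\ge\tau(P)$ and $H\ge H(P)$ are integers.

**Lemma 1.** *We have $\|P^{j\tau}(I-E)\|\le4^{-j}$ for $j\ge1$, and $H_{\rm abs}\le H(P)\le3\tau(P)$. Moreover, $P^{t}\mathbf 1_{\mathsf T}\le1/4$ for $t=\tau$ and for $t=4H$.*

The proof is in Appendix B. For an ergodic chain, $\tau(P)$ is the usual mixing time up to a constant. A deterministic cycle of any length has $\tau(P)=H(P)=1$. A two-cycle with a small holding probability $q$ has $H(P)=1$ and $\tau(P)\asymp1/q$, so the two scales can be far apart.

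## 3 The empirical peripheral quotient

We first specify the structure that must be learned. Let $\mathcal E_{\rm str}$ be the event that

- each $F_i$ contains exactly one closed irreducible class $\widehat F_i$ of $\widehat P$, and $\widehat P$ has no other such class;
- each $\widehat F_i$ has period $d_i$.

On this event the cyclic classes of $\widehat P$ are the sets $\widehat F_i\cap C_{i,k}$. Thus every anchor set of $\widehat P$ is an anchor set of $P$, and the two matrices have the same peripheral eigenvalues with the same multiplicities. Unlike the structural event in [1], this event does not require $\widehat F_i=F_i$.

**Theorem 1 (Sampling preserves the peripheral quotient).** *If $m\ge C\tau L$, then with probability at least $1-\delta$:*

*(a) the event $\mathcal E_{\rm str}$ holds;*

*(b) every eigenvalue of $\widehat P$ off the unit circle has modulus at most $2^{-1/\tau}$;*

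*(c) $\tau(\widehat P)\le C\tau\log n$.*

The theorem allows $m\ll n$, in which case the rows of $\widehat P$ can be far from those of $P$ in total variation. For example, if all rows of $P$ are equal, then $\tau(P)=1$ and $O(L)$ samples per state suffice, however small $p_{\min}$ is.

The factor $\log n$ in (c) is nearly necessary. Let $P$ be uniform and $m=\lceil CL\rceil$. Exploring $\widehat P$ to depth $t$ from two states reveals at most $4m^t$ uniform samples, so the two explorations are disjoint with probability $1-O(m^{2t}/n)$. On $\mathcal E_{\rm str}$, disjointness forces $\tau(\widehat P)>t$. For fixed $\delta$ we may take $t$ of order $\log n/\log\log n$. Theorem 1 is proved in Appendix C.

## 4 Plug-in estimation of the decomposition

Theorem 1 lets us use one sample for both the structural and the numerical parts of the problem.

> **Algorithm 1 (Plug-in decomposition).** Input: $r$ and $m$.
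> 1. Query each state $m$ times and form $\widehat P$.
> 2. Compute $\widehat g_{\rm c}=\widehat Er$ and $\widehat v_{\rm c}=\widehat Zr$.
> 3. If an anchor set $A$ of $P$ was prescribed in advance, use it. Otherwise let $A$ consist of the smallest state in each cyclic class of $\widehat P$.
> 4. Compute $(\widehat g_A,\widehat v_A)$ from the empirical version of (2).

In step 4, $\widehat B_Af$ is the element of $\mathcal K(\widehat P)$ that agrees with $f$ on $A$. It exists and is unique on $\mathcal E_{\rm str}$ (Appendix B.1). If it is undefined, the output is arbitrary.

### 4.1 The persistent profile and the transient component

**Theorem 2 (Plug-in guarantee).** *Let $m\ge CHL$. Outside an event of probability at most $\delta$, the event $\mathcal E_{\rm str}$ implies*
$$\|\widehat g_{\rm c}-g_{\rm c}\|+\max_{i,k}\|\widehat b_{i,k}-b_{i,k}\|\le C\sqrt{\frac{HL}{m}},$$
$$\|\widehat v_{\rm c}-v_{\rm c}\|+\|\widehat v_A-v_A\|+\|\widehat g_A-g_A\|\le C\sqrt{\frac{H^3L}{m}}.$$

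Theorem 1 guarantees $\mathcal E_{\rm str}$ when $m\ge C\tau L$. The support-recovery argument of [1] guarantees it when $m\ge p_{\min}^{-1}\log(n^2/\delta)$. Hence, for every $\varepsilon\in(0,H]$, Algorithm 1 is $\varepsilon$-accurate with probability $1-\delta$ after
$$O\Big(n\Big(\min\Big\{\tau,\frac1{p_{\min}}\Big\}+\frac{H^3}{\varepsilon^2}\Big)\log\frac n\delta\Big)\tag{3}$$
queries. For comparison, suppose $|\mathsf T|\asymp n$ and $H_{\rm abs}\asymp\|v_A\|\asymp H$. With its constants restored, (1) is then at least of order $n/p_{\min}+nNH^5\varepsilon^{-2}$ (Appendix A.1).

### 4.2 Finite-horizon returns

**Proposition 1 (Return error).** *Let $m\ge CHL$ and $\widehat J_T=\sum_{t<T}\widehat P^tr$. For each $T\ge1$, with probability at least $1-\delta$,*
$$\|\widehat J_T-J_T\|\le CT\sqrt{\min\{T,H\}\,L/m}.$$

This estimate is computable from the sample, whereas the return formula in [1, Corollary 3] uses the true $P$. It also needs no structural event. Thus $\tau$ enters only when returns must be attributed to persistent and transient causes. Both results of this section are proved in Appendix D.

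## 5 Minimax query complexity

Consider all pairs $(P,r)$ on $n$ states with $\|r\|\le1$, $H(P)\le H$ and $\tau(P)\le\tau$. A learner knows $n,H,\tau$ and $r$. It may randomize, choose queries adaptively and stop adaptively. It must succeed with probability at least $1-\delta$ on every instance. The *complexity* of a task is the smallest achievable worst-case expected number of queries.

**Theorem 3 (Minimax complexity).** *Let $n\ge16$ and $12\le H\le\tau$. Up to universal constant factors, the complexities are as follows, and Algorithm 1 attains each of them.*

| Required output | Accuracy | Complexity |
|---|---|---|
| an anchor set | exact | $n\tau L$ |
| an anchor set $A$ and $(g_A,v_A)$ | $0<\varepsilon\le H/54$ | $n(\tau+H^3\varepsilon^{-2})L$ |
| $g_{\rm c}$ | $0<\varepsilon\le1/6$ | $n(\tau+H\varepsilon^{-2})L$ |
| $v_{\rm c}$ | $0<\varepsilon\le1/6$ | $n(\tau+H^3\varepsilon^{-2})L$ |

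*Moreover, for prescribed anchors and $\varepsilon\le H/54$, estimating $g_A$ alone requires $\Omega(nH^3\varepsilon^{-2}L)$ queries, even if the support graph is given.*

The second row is the estimation problem of [1]. The last statement shows that the gauge affects statistical difficulty. When $\tau=H$, the profile $g_A$ costs $H^2$ times as much as $g_{\rm c}$. The gap comes from periodicity: if all classes are aperiodic, then $(I-P)B_A=0$ and the two profiles coincide. The proof is in Appendix E.

## 6 Conclusion

The persistent-transient decomposition can be learned without learning the support graph. Its complexity is the sum of a structural cost governed by $\tau$ and a numerical cost governed by $H$, and the plug-in estimator attains both. These are worst-case statements over a class of chains, and we do not claim optimality on each instance. Algorithm 1 uses neither parameter, although choosing $m$ to certify a given accuracy requires upper bounds on them. It also stores the observed transition counts, which the stochastic approximation stage of [1] avoids.

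## Appendix A. Related work

### A.1 Persistent-transient evaluation

The decomposition, both gauges and formula (2) are from [1]. That paper also uses plug-in estimation as an experimental baseline, without an error bound. Its lower bound in terms of $p_{\min}$ concerns exact support recovery, which our results bypass.

To compare (1) with (3), let $\gamma$ be the contraction factor in [1]. Let $\chi$ be the product of the two constants relating their quotient norm to the sup norm on the range of $I-B_A$. The identity $P^t(I-E)=(I-E)(I-B_A)P^t(I-B_A)$ gives $\|P^t(I-E)\|\le4\chi\gamma^t$. Hence $\chi/(1-\gamma)\ge\|Z\|/4$.

For sup-norm accuracy $\varepsilon$, their end-to-end bound asks for basis error $\varepsilon_b$ of order $\varepsilon(1-\gamma)/(\chi(1+\|v_A\|))$. This takes order $|\mathsf T|NH_{\rm abs}\varepsilon_b^{-2}$ queries, which gives the comparison after (3). The comparison is between guarantees and is not a lower bound for their algorithm.

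### A.2 Average-reward sample complexity

The closest numerical rate is due to Chen, Wang, Chen and Si [3]. For unichain MDPs they estimate the optimal relative Q-function with $\widetilde O(t_{\rm avg}^3\varepsilon^{-2})$ samples per state-action pair, where $t_{\rm avg}$ is a Cesàro mixing time and $\varepsilon\le1$. They match this up to logarithms for nonadaptive sampling. Cubic dependence on a time scale is therefore already known in that setting.

Their result covers control. Ours covers multiple recurrent classes, recovers phases, has sharp logarithms and is optimal among adaptive learners. For a unichain, $H(P)=O(t_{\rm avg})$, while a deterministic $d$-cycle has $H(P)=1$ and $t_{\rm avg}\asymp d$.

Zurek and Chen bound the plug-in error of a constant gain in terms of the bias span [4], and introduce a transient-time parameter for multichain control [5]. They also obtain sharp logarithms for discounted and weakly communicating control [6]. These results do not address periods or the peripheral projection.

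### A.3 Spectra of sampled chains

Spectral gaps and mixing times are known for specific models of sparse random digraphs [7, 8]. Unit-circle approximation [9] controls a directed walk at all points of the unit circle, using sparsifiers constructed from a known Eulerian graph. Theorem 1 concerns independent sampling from the rows of an arbitrary unknown chain.

### A.4 Techniques

Removing one row to restore independence follows [10, 11], and summing variances along the chain follows [12]. The sharp leave-one-out argument of [6] relies on monotonicity in a real parameter. For complex resolvents we instead count sign patterns of polynomials, a method due to Warren and familiar in learning theory [13, 14]. The passage from resolvents to powers is the argument of [15, 16]. The lower bounds use the standard change of measure [17], and their self-loop construction is of the kind used in [5, 12].

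## Appendix B. Preliminaries and concentration

Write $\Delta=\widehat P-P$ and $\ell=L/m$. Absolute values, squares and inequalities of vectors are coordinatewise. Replacing $\delta$ by $\delta/(Cn^2)$ changes $L$ by a constant factor, so we take union bounds over $O(n^2)$ events without comment.

### B.1 Basic facts

*Proof of Lemma 1.* The norm $\|P^t(I-E)\|$ is nonincreasing in $t$ and at most $2$. Also $P^{j\tau}(I-E)=(P^\tau(I-E))^j$ for $j\ge1$. This proves the first claim and gives $\|Z\|\le\tau(P)(2+\sum_{j\ge1}4^{-j})\le3\tau(P)$.

Since $E\mathbf 1_{\mathsf T}=0$, we have $P^\tau\mathbf 1_{\mathsf T}\le1/4$ and $\sum_tP^t\mathbf 1_{\mathsf T}=Z\mathbf 1_{\mathsf T}\le H(P)$. This sum is the mean absorption time. Its terms are nonincreasing, so $P^{4H}\mathbf 1_{\mathsf T}\le1/4$. ∎

Every edge of $\widehat P$ is an edge of $P$. Hence each $F_i$ is closed for $\widehat P$, and $\widehat P$ advances its cyclic classes in the same order as $P$. Therefore
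$$\widehat P^tg=P^tg\quad\text{and}\quad\widehat Eg=g\qquad\text{on }\mathsf F,\text{ for all }g\in\mathcal K(P).\tag{4}$$

The vectors $\widehat Eb_{i,k}$ lie in $\mathcal K(\widehat P)$ and equal $\mathbf 1_{C_{i,k}}$ on $\mathsf F$. On $\mathcal E_{\rm str}$ their number equals $\dim\mathcal K(\widehat P)$, so they form the basis (F2) for $\widehat P$. In particular $\widehat B_A$ is well defined for every anchor set $A$ of $P$. On $\mathcal E_{\rm str}$ we thus have
$$\widehat b_{i,k}=\widehat Eb_{i,k},\qquad\widehat B_A=\widehat EB_A,\qquad(I-E)\widehat Ef=0\text{ on }\mathsf F\text{ for all }f.\tag{5}$$

### B.2 Empirical powers

**Lemma 2.** *Let $(t_j,f_j)$ be a deterministic countable family of nonnegative integers and real vectors. With probability at least $1-\delta$,*
$$\sum_j\|(\widehat P^{t_j}-P^{t_j})f_j\|\le C\sqrt\ell\,\sum_j\sqrt{t_j}\,\|f_j\|.$$

*Proof.* First fix $t\ge1$ and $f$ with $\|f\|=1$. Let $u_j=P^jf$. For $\lambda\in(0,1/2]$, the function $\phi(x)=x-\lambda x^2$ is increasing and $2$-Lipschitz on $[-1,1]$.

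For $Y\sim P(s,\cdot)$, put $W=\phi(u_j(Y))-\phi(u_{j+1}(s))$ and $\sigma^2=\operatorname{Var}u_j(Y)$. Then $\mathbb EW=-\lambda\sigma^2$, $\mathbb EW^2\le4\sigma^2$ and $|W|\le2$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{\lambda W/4}\le1$. Consequently
$$\epsilon_j:=\max_s\big(\widehat P\phi(u_j)-\phi(u_{j+1})\big)(s)\quad\text{satisfies}\quad\mathbb Ee^{m\lambda\epsilon_j/4}\le n.$$
By convexity, the same moment bound holds for $t^{-1}\sum_{j<t}\epsilon_j$.

Iterating $\widehat P\phi(u_j)\le\phi(u_{j+1})+\epsilon_j$ gives $\widehat P^t\phi(f)\le\phi(P^tf)+\sum_{j<t}\epsilon_j$. So for any $x>0$, with probability at least $1-ne^{-x}$,
$$\widehat P^tf-P^tf\le\lambda+\frac{4tx}{\lambda m}.$$
Take $\lambda=2\sqrt{tx/m}$ if this is at most $1/2$, and otherwise use the trivial bound $2$. Apply the same argument to $-f$. Then
$$U=\frac{\|(\widehat P^t-P^t)f\|}{8\sqrt{t/m}}\quad\text{satisfies}\quad\mathbb P(U^2>x)\le2ne^{-x}.$$
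Integration gives $\mathbb Ee^{U^2/2}\le1+2n$. By Jensen's inequality this bound also holds for any convex combination of such variables. Take weights proportional to $\sqrt{t_j}\|f_j\|$ and apply Markov's inequality. The claim is trivial if these numbers sum to $0$ or $\infty$. ∎

Let $t_0\in\{\tau,4H\}$ and $m\ge Ct_0L$. By Lemmas 1 and 2, and because $\mathsf F$ is closed, $\widehat P^{t_0}\mathbf 1_{\mathsf T}\le\frac12\mathbf 1_{\mathsf T}$ with probability at least $1-\delta$. On this event,
$$\widehat P^{jt_0}\mathbf 1_{\mathsf T}\le2^{-j}\qquad(j\ge0).\tag{6}$$

### B.3 Bernstein's inequality along a polynomial family

For a distribution $p$ and a real or complex vector $u$, put $V_p(u)=p|u|^2-|pu|^2$ and define the seminorm
$$\beta_p(u)=\sqrt{\ell V_p(u)}+\ell\max_{y,y'\in\operatorname{supp}p}|u(y)-u(y')|.$$
We use the following sign-pattern bound [13, Theorem 6.2.1]. If $M\ge k\ge2$, then $M$ real polynomials of degree at most $D$ in $k$ variables realize at most $(50DM/k)^k$ sign vectors in $\{-,0,+\}^M$.

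**Lemma 3.** *Let $p$ be a distribution on at most $n$ points and $\widehat p$ its empirical version from $m$ draws. Let $\Phi$ be a fixed map from $\mathbb R^4$ to real vectors whose coordinates are polynomials of degree at most $n$. With probability at least $1-\delta$,*
$$|(\widehat p-p)u|\le C\beta_p(u)\qquad\text{for all }u\in\Phi(\mathbb R^4).$$

*Proof.* Let $y_0$ maximize $p$. We may assume that the support has other points $y$. For these put
$$w_y=\sqrt{\ell p_y}+\ell,\qquad x_y(u)=w_y\,(u(y)-u(y_0)).$$
Both sides of the claim depend on $u$ only through $x=x(u)$. Since $p_{y_0}\ge1/n$,
$$\frac{p_y}n(u(y)-u(y_0))^2\le V_p(u)\le\sum_{y'}p_{y'}(u(y')-u(y_0))^2.$$
Therefore
$$n^{-1/2}\|x\|\le\beta_p(u)\le3n\|x\|.\tag{7}$$
By Bernstein's inequality, with probability at least $1-\delta/2$ we have $|\widehat p_y-p_y|\le Cw_y$ for all $y$. On this event, for every vector $u$,
$$|(\widehat p-p)u|\le Cn\|x(u)\|.\tag{8}$$

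For $x\ne0$, round each coordinate of $x/\|x\|$ down to a multiple of $n^{-2}$. The result is determined by the signs of
$$x_y-jn^{-2}x_{y'}\qquad(j\in\mathbb Z,\ |j|\le n^2).$$
Indeed, these signs identify a coordinate of largest modulus and its sign, and then locate every ratio on the grid. Along $\Phi$, these expressions are at most $3n^4$ polynomials of degree at most $n$ in four variables. Hence the rounded vectors belong to a deterministic set of size at most $(40n^5)^4$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the claimed inequality holds for all $u'$ with $x(u')$ in this set.

Now take $u\in\Phi(\mathbb R^4)$ with $x(u)\ne0$, and rescale it so that $\|x(u)\|=1$. Write $u=u'+u''$, where $x(u')$ is the rounded vector and $\|x(u'')\|\le n^{-2}$. By (7) and (8),
$$|(\widehat p-p)u|\le C\beta_p(u')+C/n\le C\beta_p(u)+C/n\le C\beta_p(u),$$
where the last step uses $\beta_p(u)\ge n^{-1/2}$. ∎

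**Lemma 4.** *Fix a real vector $f$. With probability at least $1-\delta$, for every $z\in\mathbb C\setminus\operatorname{spec}\widehat P$, the vector $u=(z-\widehat P)^{-1}f$ satisfies*
$$|\Delta u(s)|\le C\beta_{P(s,\cdot)}(u)\qquad\text{for all }s.$$

*Proof.* Let $\widehat P^{(s)}$ be $\widehat P$ with row $s$ set to zero, and condition on it. Define
$$\Psi(z,\theta)=\operatorname{adj}(z-\widehat P^{(s)})\,(f+\theta e_s),\qquad(z,\theta)\in\mathbb C^2.$$
Its real and imaginary parts are polynomial maps of degree at most $n$ on $\mathbb R^4$, and they do not depend on the samples from $s$. Applying Lemma 3 to both gives the desired inequality at $s$ for every $\Psi(z,\theta)$.

With $\theta=(\widehat Pu)(s)$ we have $(z-\widehat P^{(s)})u=f+\theta e_s$. Thus $\Psi(z,\theta)=\det(z-\widehat P^{(s)})\,u$. The claim follows by homogeneity when the determinant is nonzero, and by continuity at the finitely many remaining $z$. Take a union bound over $s$. ∎

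## Appendix C. Proofs for Section 3

### C.1 Stability of the quotient resolvent

In this subsection all matrices and vectors are restricted to the closed set $\mathsf F$. This increases neither $\tau(P)$ nor $H(P)$. Put $\varrho=2^{-1/\tau}$ and
$$G_z=\sum_{t\ge0}z^{-t-1}P^t(I-E),\qquad R(z)=(I-E)(z-\widehat P)^{-1}.$$
By Lemma 1 the series converges for $|z|\ge\varrho$. It satisfies $G_z(z-P)=I-E$ and $G_1=Z$.

**Proposition 2.** *Fix a real vector $f$ with $\|f\|\le1$.*

*(a) If $m\ge C\tau L$, then with probability at least $1-\delta$,*
$$\|R(z)f-G_zf\|\le C\tau\sqrt{\tau\ell}\qquad\text{for all }|z|\ge\varrho,\ z\notin\operatorname{spec}\widehat P.$$

*(b) If $m\ge CHL$, then outside an event of probability at most $\delta$, the event $\mathcal E_{\rm str}$ implies*
$$\|(I-E)\widehat Zf-Zf\|\le CH\sqrt{H\ell}.$$

*Proof.* Work on the event of Lemma 4.

*Step 1: the equation on the quotient.* Let $u=(z-\widehat P)^{-1}f$ and $w=(I-E)u=R(z)f$. The support of each row of $P$ lies in one cyclic class, and $Eu$ is constant there. So replacing $u$ by $w$ changes neither $\Delta u$ nor any $\beta_{P(s,\cdot)}(u)$. Write $V(w)=P|w|^2-|Pw|^2$. Applying $I-E$ to $(z-P)u=f+\Delta u$, we obtain
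$$Ew=0,\qquad(z-P)w=(I-E)(f+\Delta w),\qquad|\Delta w|\le C\big(\sqrt{\ell V(w)}+\ell\|w\|\big).\tag{9}$$

On $\mathcal E_{\rm str}$, (5) gives $R(z)=(I-E)\sum_tz^{-t-1}\widehat P^t(I-\widehat E)$ for $z>1$. Letting $z\downarrow1$ shows that (9) also holds with $z=1$ and $w=(I-E)\widehat Zf$.

We now treat both parts together. Take $t=\tau$ in (a), and take $t=H$ and $z=1$ in (b). In both cases $1-|z|\le1/t$ and $w=G_z(f+\Delta w)$.

*Step 2: reduction to a window of length $t$.* We claim that for every vector $\xi$,
$$\|G_z\xi\|\le6\,\|S_t|\xi|\|.\tag{10}$$
In case (a), factor
$$G_z=\Big(\sum_{j\ge0}z^{-j\tau}P^{j\tau}(I-E)\Big)\Big(\sum_{i<\tau}z^{-i-1}P^i\Big).$$
The first factor has norm at most $2+\sum_{j\ge1}2^j4^{-j}=3$. The coefficients in the second have modulus at most $2$.

In case (b), average the identity $Z=ZP^j+(I-E)S_j$ over $0\le j<H$. This gives $\|Z\xi\|\le H^{-1}\|Z\|\,\|S_H\xi\|+2\|S_H|\xi|\|\le3\|S_H|\xi|\|$.

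*Step 3: the accumulated variance.* Put $X=\|S_t|\Delta w|\|$ and $\zeta=(I-E)(f+\Delta w)$. By (10), $\|w\|\le6(t+X)$. Since $E$ is stochastic and commutes with $S_t$, we also have $\|S_t|\zeta|\|\le2(t+X)$.

From $Pw=zw-\zeta$ we get $|w|-|Pw|\le\|w\|/t+|\zeta|$. Hence
$$V(w)=(P-I)|w|^2+|w|^2-|Pw|^2\le(P-I)|w|^2+2\|w\|\big(\|w\|/t+|\zeta|\big).$$
Applying $S_t$ and using $S_t(P-I)=P^t-I$ yields
$$S_tV(w)\le3\|w\|^2+2\|w\|\,\|S_t|\zeta|\|\le132(t+X)^2.$$

*Step 4: closing the inequality.* By Cauchy–Schwarz, $S_t\sqrt{V(w)}\le\sqrt{t\,S_tV(w)}$. Applying $S_t$ to the last inequality in (9) therefore gives
$$X\le C(\sqrt{t\ell}+t\ell)(t+X).$$
If the constant in the assumption $m\ge CtL$ is large enough, the coefficient of $t+X$ is at most $1/2$. Then $X\le Ct\sqrt{t\ell}$. Finally, $\|w-G_zf\|=\|G_z\Delta w\|\le6X$ by (10). ∎

### C.2 Proof of Theorem 1

Apply Proposition 2(a) to every coordinate vector on $\mathsf F$, and assume (6) with $t_0=\tau$. By (10), $\|G_z\|\le6\tau$. Thus every entry of $R(z)$ has modulus at most $C\tau$ on $\{|z|\ge\varrho\}$, apart from finitely many points. The entries are rational functions, so they have no poles in this region.

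*Eigenvalues.* Suppose $\widehat Pu=\lambda u$ on $\mathsf F$ with $|\lambda|\ge\varrho$. Then $R(z)u=(I-E)u/(z-\lambda)$ stays bounded as $z\to\lambda$ within the region. Hence $u=Eu$, so $u$ is constant on each $C_{i,k}$. By (4), $\widehat P$ acts on such functions as $P$ does, which forces $|\lambda|=1$ if $u\ne0$. By (6), the block of $\widehat P$ on $\mathsf T$ has spectral radius at most $\varrho$. Since $\widehat P$ is block triangular, this proves (b).

*Classes and periods.* By (6), no closed class of $\widehat P$ lies in $\mathsf T$, so each closed irreducible class lies in some $F_i$. By the previous paragraph, the peripheral eigenvectors of $\widehat P|_{F_i}$ are exactly those of the cyclic shift on the $d_i$ phases. Its invariant functions are therefore constant, so $F_i$ contains exactly one closed irreducible class. Its peripheral eigenvalues are the $d_i$-th roots of unity, so that class has period $d_i$. This proves (a).

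*Mixing.* Spijker's lemma [16] states the following. If $\varphi$ is a quotient of polynomials of degree at most $n$ with no pole on a circle, then $\oint|\varphi'|\,|dz|\le2\pi n\max|\varphi|$ on that circle.

For $|z|>1$ we have $R(z)=\sum_tz^{-t-1}(I-E)\widehat P^t$. Moving the contour inward and integrating by parts gives, on $\mathsf F$,
$$(I-E)\widehat P^t=-\frac1{2\pi\mathrm i\,(t+1)}\oint_{|z|=\varrho}z^{t+1}R'(z)\,dz.$$
Each entry thus has modulus at most $Cn\tau\varrho^{t+1}/(t+1)$. By (4), $I-\widehat E=(I-\widehat E)(I-E)$ on $\mathsf F$. So for $t\ge\tau$, the restriction of $\widehat P^t(I-\widehat E)$ to $\mathsf F$ has norm at most $Cn^2\varrho^t$.

Return to the full chain and let $\|f\|\le1$ and $j\ge1$. The vector $\widehat P^{j\tau}(I-\widehat E)f$ is bounded in modulus by $2$ everywhere and by $Cn^22^{-j}$ on $\mathsf F$. Applying $\widehat P^{j\tau}$ once more and using (6) gives
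$$\|\widehat P^{2j\tau}(I-\widehat E)\|\le(Cn^2+2)\,2^{-j}.$$
This is at most $1/4$ for some $j\le C\log n$, which proves (c). ∎

## Appendix D. Proofs for Section 4

Throughout this appendix $m\ge CHL$, and we write
$$\eta=\sqrt{H\ell},\qquad t_0=4H,\qquad\Gamma=\widehat P^{t_0}-P^{t_0}.$$
We include (6) in each good event. By (4), $\Gamma g$ vanishes on $\mathsf F$ for $g\in\mathcal K(P)$. Hence
$$\|\widehat P^{jt_0}\Gamma g\|\le2^{-j}\|\Gamma g\|\qquad(g\in\mathcal K(P),\ j\ge0).\tag{11}$$

### D.1 The empirical peripheral projection

**Lemma 5.** *(a) Let $g\in\mathcal K(P)$ be deterministic, or a function of the samples drawn from states in $\mathsf F$. With probability at least $1-\delta$, we have $\|\widehat Eg-g\|\le C\eta\|g\|$.*

*(b) Fix a real vector $f$. Outside an event of probability at most $\delta$, the event $\mathcal E_{\rm str}$ implies $\|(\widehat E-E)f\|\le C\eta\|f\|$.*

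*Proof.* (a) First let $g$ be deterministic. By (F2) there is a unique $g_j\in\mathcal K(P)$ with $P^{jt_0}g_j=g$, and $\|g_j\|=\|g\|$. Telescoping gives
$$\widehat P^{kt_0}g_k-g=\sum_{j<k}\widehat P^{jt_0}\Gamma g_{j+1}.$$
Let $k\to\infty$ through multiples of $n!$, so that $g_k=g$. By (11), $\|\widehat Eg-g\|\le\sum_j2^{-j}\|\Gamma g_{j+1}\|$. Lemma 2 bounds this sum by $C\eta\|g\|$.

By (4) and induction on $t$, the vector $\widehat P^tg$ depends only on $g$ and on the rows of $\widehat P$ indexed by $\mathsf T$. The same is then true of $\widehat Eg$. These rows are independent of the samples from $\mathsf F$, so the random case follows by conditioning.

(b) Part (a) handles $Ef$, so it remains to bound $\widehat Eh$ for $h=(I-E)f$. On $\mathcal E_{\rm str}$, the matrix $\widehat E$ is a stochastic projection with rows supported on $\mathsf F$. It therefore suffices to bound $\widehat Eh$ on each $F_i$. Restrict to one such class, of period $d$, and define
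$$\nu=\min\{d,8H\},\qquad K=\lceil8H/\nu\rceil,\qquad M=\frac1K\sum_{l=1}^KP^{l\nu}.$$
Then $8H\le K\nu\le16H$, and either $\nu=d$ or $K=1$.

We first show that $\|M(I-E)\|\le1/4$. Fix a state $s$ and consider the row vectors
$$\mu_j=e_s^\top\sum_{l=0}^{K-1}P^{l\nu+j}(I-E),\qquad0\le j\le\nu.$$
By (F1), $\mu_0,\dots,\mu_{\nu-1}$ are supported on distinct cyclic classes. Their sum is $e_s^\top(I-P^{K\nu})Z$, so $\sum_{j<\nu}\|\mu_j\|_1\le2H$. Since $\mu_{j+1}=\mu_jP$, these norms are nonincreasing. Hence
$$\|e_s^\top M(I-E)\|_1=\frac{\|\mu_\nu\|_1}K\le\frac{2H}{K\nu}\le\frac14.$$

Let $h_j=M^jh$, so that $\|h_j\|\le4^{-j}\|h\|$. Let $\widehat M=K^{-1}\sum_{l=1}^K\widehat P^{l\nu}$. On $\mathcal E_{\rm str}$, the range of $\widehat E$ consists of the functions constant on each phase. On these functions $\widehat M$ is the identity if $\nu=d$ and a cyclic shift if $K=1$. In both cases it is an isometry, and it commutes with $\widehat E$. Therefore
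$$\|\widehat Eh_j\|=\|\widehat E\widehat Mh_j\|\le\|\widehat Eh_{j+1}\|+\|(\widehat M-M)h_j\|.$$
Summing over $j$ and applying Lemma 2 gives
$$\|\widehat Eh\|\le\sum_{j\ge0}\frac1K\sum_{l=1}^K\|(\widehat P^{l\nu}-P^{l\nu})h_j\|\le C\eta\|f\|.$$
Take a union bound over the classes. ∎

### D.2 Proof of Theorem 2

We work on $\mathcal E_{\rm str}$ and on the $O(n)$ good events invoked below.

*The spectral profile and the basis.* Lemma 5(b) with $f=r$ bounds $\widehat g_{\rm c}-g_{\rm c}$. Lemma 5(a) and (5) bound each $\widehat b_{i,k}-b_{i,k}$. This proves the first inequality.

*The transient component on $\mathsf F$.* Put $x=\widehat v_{\rm c}-v_{\rm c}$ and restrict to $\mathsf F$. Proposition 2(b) gives $(I-E)\widehat v_{\rm c}=v_{\rm c}+\xi$ with $\|\xi\|\le CH\eta$. Since $\widehat E\widehat v_{\rm c}=0$ and $(I-\widehat E)E=0$, we have $\widehat v_{\rm c}=(I-\widehat E)(v_{\rm c}+\xi)$. Thus
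$$x=-\widehat Ev_{\rm c}+(I-\widehat E)\xi.$$
Now $Ev_{\rm c}=0$ and $\|v_{\rm c}\|\le H$, so Lemma 5(b) gives $\max_{\mathsf F}|x|\le CH\eta$.

*The transient component everywhere.* Subtract $v_{\rm c}=S_{t_0}(r-g_{\rm c})+P^{t_0}v_{\rm c}$ from its empirical version. This gives $x=\widehat P^{t_0}x+y$, where
$$y=\Gamma v_{\rm c}+\sum_{t<t_0}(\widehat P^t-P^t)(r-g_{\rm c})-\sum_{t<t_0}\widehat P^t(\widehat g_{\rm c}-g_{\rm c}).$$
Lemma 2 and the bound on $\widehat g_{\rm c}-g_{\rm c}$ give $\|y\|\le CH\eta$. By (6),
$$\|x\|\le\|y\|+\max_{\mathsf F}|x|+\tfrac12\|x\|.$$
Hence $\|x\|\le CH\eta$.

*The anchor gauge.* The set $A$ is either deterministic or, on $\mathcal E_{\rm str}$, determined by the cyclic classes of $\widehat P|_{\mathsf F}$. In the second case, define it on the whole sample space from $\widehat P|_{\mathsf F}$ by the same rule, using a fixed anchor set whenever the result is not an anchor set of $P$.

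Then $\psi=B_Av_{\rm c}$ and $P\psi$ lie in $\mathcal K(P)$, have norm at most $H$, and depend only on the samples from $\mathsf F$. Lemma 5(a) gives
$$\|\widehat E\psi-\psi\|+\|\widehat EP\psi-P\psi\|\le CH\eta.$$
By (5), $\widehat\psi:=\widehat B_A\widehat v_{\rm c}=\widehat E\psi+\widehat EB_Ax$. Moreover $\widehat P\widehat E\psi=\widehat E\widehat P\psi=\widehat EP\psi$, by (4) and because the rows of $\widehat E$ are supported on $\mathsf F$. Since $\widehat EB_A$ is stochastic, it follows that
$$\|\widehat\psi-\psi\|+\|\widehat P\widehat\psi-P\psi\|\le CH\eta+2\|x\|\le CH\eta.$$
Substituting into (2) completes the proof. ∎

### D.3 Proof of Proposition 1

For $T\le t_0$, apply Lemma 2 directly. For $T>t_0$, the error $D_T=\widehat J_T-J_T$ satisfies
$$D_T=D_{t_0}+\Gamma J_{T-t_0}+\widehat P^{t_0}D_{T-t_0}.$$
Unroll this identity $k=\lfloor T/t_0\rfloor$ times and put $T_j=T-(j+1)t_0$. Using (11),
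$$\|D_T\|\le(k+1)\sum_{t<t_0}\|(\widehat P^t-P^t)r\|+\sum_{j<k}\|\Gamma(I-E)J_{T_j}\|+\sum_{j<k}2^{-j}\|\Gamma EJ_{T_j}\|.$$
Here $\|(I-E)J_{T_j}\|=\|(I-P^{T_j})Zr\|\le2H$ and $\|EJ_{T_j}\|\le T$. Lemma 2 bounds the right side by $C\eta\,((k+1)t_0+kH+T)\le CT\eta$. ∎

## Appendix E. Proofs for Section 5

The upper bounds in Theorem 3 follow from Theorems 1 and 2. For the lower bounds we encode many independent bits in one chain.

### E.1 Recovering independent bits

**Lemma 6.** *Let $k\ge4$, and let $P_\omega$, $\omega\in\{0,1\}^k$, be chains with a common reward and $k$ disjoint groups of states. Suppose that the rows in group $j$ depend only on $\omega_j$ and that all other rows are fixed. Suppose that each row under bit $0$ has KL divergence at most $\kappa$ from the same row under bit $1$. Then any learner that outputs $\omega$ with probability at least $1-\delta$ for every $\omega$ makes at least $k\log(k/\delta)/(8\kappa)$ expected queries on some $P_\omega$.*

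*Proof.* We may assume that all expected query counts are finite. Let $Q_j$ count the queries to group $j$. For each pair $(\omega,j)$ with $\omega_j=0$, let $\omega^j$ be $\omega$ with bit $j$ flipped, and put $p_{\omega,j}=\mathbb P_{\omega^j}(\widehat\omega=\omega)$.

By the chain rule, the KL divergence between the transcripts under $\omega$ and $\omega^j$ is at most $\kappa\,\mathbb E_\omega Q_j$. By data processing, it is at least the binary divergence $\operatorname{kl}$ between the two probabilities of any event [17, Lemma 1]. Hence
$$\kappa\,\mathbb E_\omega Q_j\ge\operatorname{kl}\big(\mathbb P_\omega(\widehat\omega=\omega),\,p_{\omega,j}\big)\ge\tfrac34\log(1/p_{\omega,j})-\log2.$$

Under each instance, distinct wrong answers are disjoint events, so $\sum p_{\omega,j}\le2^k\delta$. There are $k2^{k-1}$ pairs, so the average of $p_{\omega,j}$ is at most $2\delta/k$. By Jensen's inequality, the average of $\kappa\,\mathbb E_\omega Q_j$ is at least
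$$\tfrac34\log\frac k{2\delta}-\log2\ge\tfrac14\log\frac k\delta,$$
where we used $k/\delta\ge16$. Sum over the pairs and divide by $2^k$. ∎

### E.2 Proof of the lower bounds in Theorem 3

Take $k=\lfloor n/4\rfloor$, so that $k\log(k/\delta)=\Omega(nL)$. In each construction, unused states are absorbing with reward zero.

*The structural term.* Let $q=3/\tau\le1/4$. Group $j$ has two states, with rewards $1$ and $-1$. Each stays in place with probability $q\omega_j$ and otherwise moves to the other.

- If $\omega_j=0$, the group has two cyclic classes, $E=I$ there, and $(g_{\rm c},v_{\rm c})=(r,0)$.
- If $\omega_j=1$, it has one cyclic class and $(g_{\rm c},v_{\rm c})=(0,\,r/(2-2q))$. On the group, $\|P^t(I-E)\|=(1-2q)^t$ and $\|Z\|=1/(2-2q)\le1$.

Thus $\tau(P_\omega)\le\tau$ and $H(P_\omega)=1$. An anchor set determines $\omega$, and so does a $1/6$-accurate estimate of either $g_{\rm c}$ or $v_{\rm c}$. The row divergence is $-\log(1-q)\le2q$. Lemma 6 gives $\Omega(n\tau L)$ for all four tasks in the table.

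*The spectral profile.* Let $q=3/H\le1/4$ and $\alpha=3\varepsilon\le1/2$. Take two absorbing states $o_\pm$ with rewards $\pm1$. Group $j$ is a single state with reward zero. It stays in place with probability $1-q$ and moves to $o_\pm$ with probability $q(1\pm\alpha\omega_j)/2$.

Here $\|P^t(I-E)\|=2(1-q)^t$, so $H(P_\omega)\le H$ and $\tau(P_\omega)\le H\le\tau$. At state $j$ we have $g_{\rm c}=3\varepsilon\omega_j$, so an $\varepsilon$-accurate estimate determines $\omega$. The row divergence is $-\frac q2\log(1-\alpha^2)\le q\alpha^2$. Lemma 6 gives $\Omega(nH\varepsilon^{-2}L)$.

*The transient component and the anchor profile.* Let $q=3/H$, $\alpha=9q\varepsilon\le1/2$ and $q_j=q(1+\alpha\omega_j)\le3/8$. Group $j$ has four states $(x,\phi)\in\{\pm1\}\times\{0,1\}$, with reward $x$. At each step the phase $\phi$ alternates, and the sign $x$ flips with probability $q_j$.

The group is irreducible with period two, and $\|P^t(I-E)\|=(1-2q_j)^t$ on it. Again $H(P_\omega)\le H$ and $\tau(P_\omega)\le\tau$. Since $Pr=(1-2q_j)r$ on the group,
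$$g_{\rm c}=0,\qquad v_{\rm c}(x,\phi)=\frac x{2q_j}.$$
Functions in $\mathcal K(P)$ are constant on each phase. So for $v=v_{\rm c}$, and for $v=v_A$ with any anchor set $A$,
$$v(1,0)-v(-1,0)=1/q_j.$$
With the prescribed anchors $(1,0)$ and $(-1,1)$, formula (2) also gives $g_A(x,0)=1/q_j$.

The two possible values of $1/q_j$ differ by $\alpha/(q(1+\alpha))\ge6\varepsilon$. Hence an $\varepsilon$-accurate estimate of $v_{\rm c}$, of any $v_A$, or of this $g_A$ determines $\omega$. Bounding KL divergence by $\chi^2$ divergence shows that the row divergence is at most $2q\alpha^2=162\,q^3\varepsilon^2$. Lemma 6 gives $\Omega(nH^3\varepsilon^{-2}L)$. The support graph and the prescribed anchors do not depend on $\omega$, which proves the last statement of the theorem.

Finally, the complexity of each task is at least the larger of its structural and numerical lower bounds, and hence at least half their sum. ∎
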